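# A Short Convergence Proof for Distributionally Robust Learning via Inexact Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) with the Wasserstein distance leads to convex programs with a large number $m$ of constraints. Haddadpour, Kamani, Mahdavi and Karbasi showed that their variance-reduced method GCIVR, followed by one projection, solves such programs with $O((m+\kappa\sqrt m)\ln(1/\epsilon))$ constraint evaluations. Their proof imports a linear convergence theorem of Zhang and Xiao. We give a short proof of the whole result, including the imported part. The key observation is that a run of GCIVR is a run of the proximal point method with relative error at most $1/2$, if the error is measured in mean square over the entire run.

## 1 Introduction

A model fitted to one sample may perform poorly when the data distribution changes. DRO guards against this by minimizing the worst expected loss over a ball of distributions around the empirical one. For Wasserstein balls and suitable losses, duality [12] gives a convex program

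$$
\min_x\ r(x)\qquad\text{subject to}\qquad \tilde g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
$$

in which $m$ grows with the sample size. Projecting onto the feasible set at every iteration is then too expensive.

Haddadpour et al. [8] replace the constraints by a smooth penalty, minimize the penalized objective with GCIVR, and project once at the end. Their main result [8, Theorem 4.1] bounds the cost of this procedure. Its proof has two steps. Linear convergence on the penalized objective is taken from Zhang and Xiao [19, Theorem 8]. The effect of the projection is then bounded by an argument from [11].

Our **contributions** are as follows:

- We prove linear convergence from one variance estimate and two uses of the subgradient inequality. The proof needs no descent lemma, gradient mapping, auxiliary exact step or Lyapunov function.
- We handle the projection by the classical exact penalty argument. This removes the factor $1/(\alpha\rho-G)$ from the error bound.
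- We obtain the theorem for the same algorithm, batch sizes and number of epochs, and for a slightly wider range of step sizes and penalty weights.

The complete proof is in **Appendix A**. The only results it quotes are textbook facts of convex analysis.

### 1.1 Related Work

**Optimization with one projection.** The smoothed penalty and the distance bound (11) below are due to Mahdavi et al. [11]. Cotter et al. [4] adapted the approach to many constraints. Yang et al. [18, Theorem 1] gave a general transfer theorem, which loses a factor $\alpha\rho/(\alpha\rho-G)$. Our Lemma A.3 combines the distance bound with Clarke's exact penalty argument [3, Proposition 2.4.3].

**Recursive variance reduction.** The estimators and their martingale variance bound come from SARAH [13] and SPIDER [6], and were extended to compositions in [19]. Short analyses exist for smooth finite sums with no proximal term or outer function; see PAGE [9] and the recent exposition [7]. Proximal versions under Polyak–Łojasiewicz or error bound conditions appear in [10, 5]. These analyses start from the descent lemma for the smooth part and absorb the estimation error into the resulting inequality.

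**Inexact proximal points.** Relative error criteria for the proximal point method go back to Rockafellar [15] and, with a fixed tolerance, to Solodov and Svaiter [16]. Svaiter [17] treats forward–backward steps as approximate proximal steps. Bounding a subgradient at the new iterate by step lengths is standard in Kurdyka–Łojasiewicz analyses [1, 5], where it accompanies a separate descent estimate. The passage from quadratic growth to a subgradient bound is also known [2]. Our addition is to verify the relative error criterion once, in the Hilbert space of random trajectories, and to let it replace the descent analysis.

## 2 Wasserstein DRO as a Composite Problem

Let $\tilde g_1,\dots,\tilde g_m:\mathbb R^d\to\mathbb R$ be convex and differentiable. Write

$$
c=\max_i\tilde g_i,\qquad c_+=\max(c,0),\qquad \mathcal K=\{x:c(x)\le0\},
$$

and let $x^*$ solve (1). For $\alpha,\gamma>0$, put $g_i=\exp(\alpha\tilde g_i/\gamma)$ and $g=\frac1m\sum_i g_i$. The penalized objective of [8] is

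$$
\Psi=r+\Phi,\qquad \Phi(x)=\gamma\ln\frac{1+\sum_{i=1}^m g_i(x)}{m+1}.
$$

The function $\Phi$ is convex, being a log-sum-exp of convex functions. The largest of the numbers $1,g_1,\dots,g_m$ is $\exp(\alpha c_+/\gamma)$, so

$$
\alpha c_+-\theta\ \le\ \Phi\ \le\ \alpha c_+,\qquad\text{where }\theta\triangleq\gamma\ln(m+1). \tag{2}
$$

Let $D=\operatorname{dom}r$. On $D$ we have $\Phi=f\circ g$, where $f:\mathbb R\to\mathbb R$ is any differentiable function equal to $\gamma\ln\frac{1+my}{m+1}$ on an open interval containing $g(D)$. For example, one may use this formula for $y\ge0$ and its tangent line at $0$ for $y<0$. An extension is needed because estimates of $g$ can be negative.

## 3 The Algorithm

We state GCIVR for $\Psi$ with the iterates numbered consecutively across epochs. The additional term $h$ allowed in [8] is zero for this problem. An oracle call evaluates one pair $(g_i,\nabla g_i)$ at one point.

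> **Algorithm 1: GCIVR$(x_0)$** [8]
>
> **Inputs:** $x_0\in D$, step size $\eta$, number of epochs $T$, and an integer $\tau$ that is both the epoch length and the batch size. Put $N=T\tau$.
>
> **For** $n=0,\dots,N-1$:
>
> 1. If $\tau$ divides $n$, start an epoch with $y_n=g(x_n)$ and $z_n=\nabla g(x_n)$. Otherwise draw a batch $\mathcal S_n$ of $\tau$ independent uniform indices and set
> $$y_n=y_{n-1}+\frac1\tau\sum_{i\in\mathcal S_n}\big[g_i(x_n)-g_i(x_{n-1})\big],$$
> $$z_n=z_{n-1}+\frac1\tau\sum_{i\in\mathcal S_n}\big[\nabla g_i(x_n)-\nabla g_i(x_{n-1})\big].$$
> 2. Set $v_n=f'(y_n)z_n$ and
> $$x_{n+1}=\arg\min_x\Big\{r(x)+\frac1{2\eta}\|x-x_n+\eta v_n\|^2\Big\}.$$
>
> **Output:** one of $x_0,\dots,x_N$, chosen uniformly.

Batches may also be drawn without replacement, since this only lowers the variances in the proof.

## 4 Convergence Analysis

We first list the hypotheses. Remark 1 relates them to the wording of [8].

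**Assumption 1.**

1. $|f'|\le\ell_f$, and $f'$ is $L_f$-Lipschitz.
2. On $D$, each $g_i$ satisfies $\|\nabla g_i\|\le\ell_g$, and $\nabla g_i$ is $L_g$-Lipschitz.
3. The function $r:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous.

Set $L_\Phi\triangleq\ell_g^2L_f+\ell_fL_g$.

### 4.1 Optimally Strongly Convex Objectives

**Definition 1.** The function $\Psi$ is *$\mu$-optimally strongly convex*, for $\mu>0$, if its set of minimizers $X^*$ is nonempty and

$$
\Delta(x)\triangleq\Psi(x)-\min\Psi\ \ge\ \mu\operatorname{dist}(x,X^*)^2\qquad\text{for all }x\in D.
$$

We write $\kappa=L_\Phi/\mu$.

**Assumption 2.** There is $\rho>0$ such that $\|p\|\ge\rho$ whenever $c(x)=0$ and $p\in\partial c(x)$.

**Assumption 3.** We have $\mathcal K\subseteq D$, and $r$ is $G$-Lipschitz on $D$.

We measure the quality of the starting point $x^{(0)}\in D$ by

$$
C_0\triangleq r(x^{(0)})+\alpha c_+(x^{(0)})-r(x^*),
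$$

which does not depend on $\gamma$ or on the target accuracy.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $\Psi$ be $\mu$-optimally strongly convex. Choose*

$$
\alpha\ge\frac G\rho,\qquad 0<\eta\le\frac1{4L_\Phi},\qquad \tau=\lceil\sqrt m\,\rceil,\qquad T=\Big\lceil\frac5{\sqrt m\,\mu\eta}\Big\rceil,\qquad \gamma=\frac{e^{-K}}{\ln(m+1)}.
$$

*Let $x^{(k+1)}=\mathrm{GCIVR}(x^{(k)})$ for $k=0,\dots,K-1$, and let $\bar x^{(K)}$ be the projection of $x^{(K)}$ onto $\mathcal K$. Then*

$$
\mathbb E\,r(\bar x^{(K)})-r(x^*)\ \le\ C_0q^K+2e^{-K},\qquad q\triangleq\frac{1+0.3N}{1+N}\le0.65, \tag{3}
$$

*and at most $\big(5m+25\sqrt m/(\mu\eta)\big)K$ oracle calls are made. Hence, for $\eta=\Theta(1/L_\Phi)$, expected error at most $\epsilon$ is reached with $K=O(\ln(1/\epsilon))$ and*

$$
O\Big((m+\kappa\sqrt m)\ln\frac1\epsilon\Big)
$$

*oracle calls. If $\kappa\ge1/2$, then $q<1/e$, so $K=\lceil\ln(1/\epsilon)\rceil$ already gives expected error at most $(C_0+2)\epsilon$.*

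The case $\kappa<1/2$ is degenerate. With that same $K$, the projection of every point of $D$ then has error at most $8\epsilon$ (Remark 2).

**Comparison with previous results.** In [8], the step size satisfies

$$
\eta<\frac{2}{L_\Phi+\sqrt{L_\Phi^2+36G_0}},\qquad G_0=3(\ell_g^4L_f^2+\ell_f^2L_g^2).
$$

Since $\frac32L_\Phi^2\le G_0\le3L_\Phi^2$, this threshold lies between $1/(6L_\Phi)$ and $1/(4L_\Phi)$. Theorem 4.1 therefore covers every step size allowed there. Table 1 compares the two proofs.

| Step | Proof in [8], with [19] | This paper |
|---|---|---|
| Estimation error | Martingale bound at the current iterate | The same bound, moved to the next iterate |
| Progress | Smoothness of $\Phi$, descent inequalities, comparison of exact and approximate gradient mappings | Subgradient inequality toward the previous iterate |
| Contraction | Imported from [19, Theorem 8] | Subgradient inequality toward a minimizer |
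| Projection | Solve for the distance to $\mathcal K$, then substitute back | One chain of inequalities |

*Table 1: Ingredients of the two proofs.*

The companion estimate [8, Corollary 4.2] follows as well.

**Corollary 4.2.** *If in addition $\alpha>G/\rho$, then*

$$
\mathbb E\big[r(\bar x^{(K)})-r(x^{(K)})\big]\le\frac G{\alpha\rho-G}\big(C_0q^K+2e^{-K}\big).
$$

**Remark 1 (Conventions).** We have made explicit the form in which [8] uses its hypotheses and proves its conclusion.

- The proof in [8, Appendix F] uses convexity of the constraints, and uses $G$ as a Lipschitz constant of $r$. Convexity cannot be dropped (Appendix B).
- That proof bounds the error in expectation and up to a constant factor. Here the constant is explicit.
- Since $c$ need not be differentiable, its gradient bound is stated for subgradients.
- The factor $\eta$ in the update is missing from the pseudocode of [8], but present in its text.
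- We require the Lipschitz bounds only on $D$, which may be all of $\mathbb R^d$. Allowing a smaller $D$ matters, because the exponential of a nonconstant convex function is never globally Lipschitz.

**Remark 2 (The size of $\kappa$).** Both here and in [8], $\kappa$ is a condition number of the penalized problem and depends on $\gamma$. Appendix B shows that $\Delta\le9\gamma\kappa$ on $D$. For $K=\lceil\ln(1/\epsilon)\rceil$, this has two consequences.

First, if $\kappa<1/2$, then (13) below bounds the error of every projected point by $4.5\gamma+\theta\le8\epsilon$. Second, (13) also gives $\kappa\ge(C_0-\epsilon)\ln(m+1)/(9\epsilon)$. The oracle bound should therefore not be read as logarithmic in $1/\epsilon$ for a fixed instance of (1).

## 5 Conclusion

Over a whole run, the steps of GCIVR are close in mean square to $\eta$ times subgradients at the points where they land. Convexity and quadratic growth turn this fact into linear convergence, and exact penalization transfers the result to the constrained problem. The argument relies on convexity and does not address the separate non-convex results of [8].

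# Appendix

## A Proof of Theorem 4.1

Consider one call of GCIVR from a fixed $x_0\in D$. All iterates lie in $D$, and all random variables take finitely many values. For random sequences indexed by $0\le n<N$, define the inner product and norm

$$
\langle a,b\rangle_N=\sum_{n=0}^{N-1}\mathbb E\langle a_n,b_n\rangle,\qquad \|a\|_N^2=\langle a,a\rangle_N.
$$

Let

$$
u_n=x_n-x_{n+1},\qquad \zeta_n=v_n-\nabla\Phi(x_{n+1}).
$$

Note that the error $\zeta_n$ is measured at the *new* iterate.

**Lemma A.1.** $\|\zeta\|_N\le2L_\Phi\|u\|_N$.

*Proof.* Let $n_0$ be the start of the epoch containing $n$. The error $y_k-g(x_k)$ vanishes at $k=n_0$. Given the history before $\mathcal S_{k+1}$ is drawn, its increment from $k$ to $k+1$ is the average of $\tau$ independent centered copies of $g_i(x_{k+1})-g_i(x_k)$, with $i$ uniform. The increments are therefore orthogonal, and

$$
\mathbb E|y_n-g(x_n)|^2\le\frac{\ell_g^2}\tau\sum_{k=n_0}^{n-1}\mathbb E\|u_k\|^2.
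$$

Each $k$ occurs for fewer than $\tau$ values of $n$, so summing gives $\|(y_n-g(x_n))_n\|_N\le\ell_g\|u\|_N$. Since $|g(x_n)-g(x_{n+1})|\le\ell_g\|u_n\|$, the triangle inequality yields

$$
\big\|(y_n-g(x_{n+1}))_n\big\|_N\le2\ell_g\|u\|_N. \tag{4}
$$

The same argument with $\nabla g_i$ in place of $g_i$ yields

$$
\big\|(z_n-\nabla g(x_{n+1}))_n\big\|_N\le2L_g\|u\|_N. \tag{5}
$$

Finally, the chain rule gives

$$
\zeta_n=f'(y_n)\big[z_n-\nabla g(x_{n+1})\big]+\big[f'(y_n)-f'(g(x_{n+1}))\big]\nabla g(x_{n+1}).
$$

By (4), (5) and Assumption 1, $\|\zeta\|_N\le(2\ell_fL_g+2L_f\ell_g^2)\|u\|_N$. ∎

**Lemma A.2.** $\mathbb E\,\Delta(\mathrm{GCIVR}(x_0))\le q\,\Delta(x_0)$.

*Proof.* Optimality in the proximal step says that $u_n/\eta-v_n\in\partial r(x_{n+1})$. Adding $\nabla\Phi(x_{n+1})$ shows that

$$
s_n\triangleq u_n/\eta-\zeta_n\in\partial\Psi(x_{n+1}).
$$

Apply the subgradient inequality toward $x_n$ and toward the minimizer nearest to $x_{n+1}$:

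$$
\langle s_n,u_n\rangle\le\Delta(x_n)-\Delta(x_{n+1}), \tag{6}
$$

$$
\Delta(x_{n+1})\le\|s_n\|\operatorname{dist}(x_{n+1},X^*)\le\|s_n\|\sqrt{\Delta(x_{n+1})/\mu}. \tag{7}
$$

Inequality (6) telescopes, and (7) gives $\mu\Delta(x_{n+1})\le\|s_n\|^2$. Thus

$$
\langle s,u\rangle_N\le\Delta(x_0),\qquad \mu\sum_{n=1}^N\mathbb E\Delta(x_n)\le\|s\|_N^2. \tag{8}
$$

Lemma A.1 and $\eta\le1/(4L_\Phi)$ give the relative error bound

$$
\|u-\eta s\|_N\le\tfrac12\|u\|_N. \tag{9}
$$

In particular $\eta\|s\|_N\le\frac32\|u\|_N$. Squaring (9) now gives

$$
2\eta\langle s,u\rangle_N\ \ge\ \eta^2\|s\|_N^2+\tfrac34\|u\|_N^2\ \ge\ \tfrac43\eta^2\|s\|_N^2. \tag{10}
$$

From (8), (10) and $N\ge5/(\mu\eta)$ we obtain

$$
\sum_{n=1}^N\mathbb E\Delta(x_n)\le\frac3{2\mu\eta}\Delta(x_0)\le0.3N\,\Delta(x_0).
$$

Add $\Delta(x_0)$ and divide by $N+1$. ∎

**Lemma A.3.** *If $x\in D$ and $\bar x$ is its projection onto $\mathcal K$, then $r(\bar x)\le\Psi(x)+\theta$.*

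*Proof.* We first show, following [11], that

$$
\rho\|x-\bar x\|\le c_+(x). \tag{11}
$$

This is clear if $x\in\mathcal K$. Otherwise $c(\bar x)=0$, and $x-\bar x$ is normal to $\mathcal K$ at $\bar x$. At a non-minimizing point of a finite convex function, every normal to the sublevel set through that point is a nonnegative multiple of a subgradient [14, Corollary 23.7.1]. This applies because $0\notin\partial c(\bar x)$ by Assumption 2. So $x-\bar x$ is a positive multiple of some $p\in\partial c(\bar x)$, and

$$
c(x)\ge\langle p,x-\bar x\rangle=\|p\|\,\|x-\bar x\|\ge\rho\|x-\bar x\|.
$$

Now (11), $G\le\alpha\rho$ and (2) give

$$
r(\bar x)\le r(x)+G\|x-\bar x\|\le r(x)+\alpha c_+(x)\le\Psi(x)+\theta. \tag{12}
$$

∎

**Proof of Theorem 4.1.** Lemma A.3 and (2) give $r(x^*)-\theta\le\min\Psi\le\Psi(x^*)\le r(x^*)$. Using them once more, we get, for all $x\in D$,

$$
r(\bar x)-r(x^*)\le\Delta(x)+\theta,\qquad\text{and}\qquad |\Delta(x^{(0)})-C_0|\le\theta. \tag{13}
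$$

Applying Lemma A.2 conditionally to each call gives $\mathbb E\Delta(x^{(K)})\le q^K(C_0+\theta)$. Since $\theta=e^{-K}$, (3) follows from (13).

An epoch costs $m+2\tau(\tau-1)\le5m$ oracle calls, and there are $TK$ epochs. This gives the stated count. Since $q\le0.65<e^{-1/3}$, the choice $K=\lceil3\ln((C_0+2)/\epsilon)\rceil$ makes the bound (3) at most $\epsilon$. Finally, if $\kappa\ge1/2$, then $N\ge5/(\mu\eta)\ge20\kappa\ge10$, so $q\le4/11<1/e$. ∎

**Proof of Corollary 4.2.** By (11), (2) and $r(\bar x)\ge r(x^*)\ge\min\Psi$,

$$
(\alpha\rho-G)\|x-\bar x\|\le\alpha c_+(x)+r(x)-r(\bar x)\le\Delta(x)+\theta.
$$

Set $x=x^{(K)}$, take expectations, and use $r(\bar x)-r(x)\le G\|x-\bar x\|$. ∎

## B Details for Remarks 1 and 2

Nothing in this section is used in Appendix A.

**Convexity of the constraints is needed.** Take $m=1$, $r(x)=x$ on $D=[-2,2]$, and $\tilde g_1(x)=(x^2-1)(x^2-4)$. Then $G=1$, $\rho=6$ and $x^*=-2$. Let $\alpha=1$ and $\gamma\le1$.

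The function $\Psi$ is strongly convex on $[-2,-1]$, and on $[-1,2]$ it is at least $-1-\ln2>\Psi(-2)$. Hence it satisfies Definition 1 for some $\mu>0$. However, $\Psi'(1)=-2$ and $\Psi'(2^-)=7$, so $\Psi$ has a stationary point in $(1,2)\subset\mathcal K$. Started there, the algorithm never moves, and its error exceeds $3$.

**The bound $\Delta\le9\gamma\kappa$.** If $\Psi$ is $\Lambda$-Lipschitz on $D$, then Definition 1 gives $\Delta\le\Lambda\sqrt{\Delta/\mu}$, that is, $\Delta\le\Lambda^2/\mu$. Put $M=\ell_g\sqrt{\gamma L_f}$, so that $M^2\le\gamma L_\Phi$. On $g(D)$ we have $(f')^2=\gamma|f''|\le\gamma L_f$. Hence $\Phi$ is $M$-Lipschitz on $D$, and we may take $\Lambda=G+M$.

If $\mathcal K=\mathbb R^d$, then $\Delta$ is a bounded convex function on $\mathbb R^d$, so it vanishes. Otherwise choose $b$ and $i$ with $c(b)=\tilde g_i(b)=0$. Then $\nabla\tilde g_i(b)\in\partial c(b)$, and $g(b)\le1$ gives $f'(g(b))\ge\gamma/2$. Therefore

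$$
G\le\alpha\rho\le\alpha\|\nabla\tilde g_i(b)\|=\gamma\|\nabla g_i(b)\|\le2f'(g(b))\,\ell_g\le2M.
$$

It follows that $\Delta\le9M^2/\mu\le9\gamma\kappa$. ∎
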